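# Counting Waves Instead of Breakpoints: Minimax Regret for Piecewise-stationary Bandits with Asynchronous Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard regret bound for the piecewise-stationary $K$-armed bandit is of order $\sqrt{K\gamma_T T}$, where $\gamma_T$ counts the rounds at which some mean changes. It charges a change of one arm as much as a change of all arms. We show that this can be too much by nearly a factor $\sqrt K$. Call a time interval a *wave* if each arm changes at most once in it, at a time of its own, and let $B$ be the number of waves needed to cover the horizon. We give a change-detection policy with regret $O(\sqrt{KBT\log T})$. This is minimax optimal, including the logarithm, when $K\ge\log T$ and $T$ is polynomially larger than $KB$. In particular, zero, one and two changes per arm cost $\Theta(\sqrt{KT})$, $\Theta(\sqrt{KT\log T})$ and $\tilde\Theta(K\sqrt T)$, respectively. A second policy knows nothing about the changes and has regret $\tilde O(\sqrt{(C+K(P+1))T})$, where $C$ counts changes of individual arms and $P$ counts disjoint periods in which an arm rises and then falls. Neither upper bound assumes anything about the size or spacing of the changes.

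## 1 Introduction

In the multi-armed bandit problem, a decision maker plays one of $K$ arms in each of $T$ rounds and sees only the reward of that arm. With fixed reward distributions, the minimax regret is $\Theta(\sqrt{KT})$ (Auer et al. 2002; Audibert and Bubeck 2009). In applications the distributions change, and different arms seldom change together. Radio channels fill up one after another, and each news article gains and loses readers on its own schedule. The piecewise-stationary model summarizes this by the number $\gamma_T$ of *breakpoints*, the rounds at which some mean changes. Two families of policies have been studied.

*Passively adaptive policies* forget at a fixed rate. They include discounted and sliding-window UCB (Garivier and Moulines 2011), and Exp3.S (Auer et al. 2002), whose regret is $O(\sqrt{K\gamma_TT\log T})$ when $\gamma_T$ is known. Rexp3 (Besbes, Gur and Zeevi 2014) attains $\tilde O((KV_T)^{1/3}T^{2/3})$ under a variation budget $V_T$.

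*Actively adaptive policies* restart when a detector raises an alarm. Liu, Lee and Shroff (2018) run one detector per arm and restart only the arm that alarms. Later analyses mostly restart all arms (Cao et al. 2019). Besson et al. (2022) analyze both choices and obtain a slightly weaker guarantee for local restarts. AdSwitch (Auer, Gajane and Ortner 2019) attains $O(\sqrt{K\gamma_TT\log T})$ without knowing $\gamma_T$; see also Chen et al. (2019) and Wei and Luo (2021). The count $\gamma_T$ has since been replaced by the number of best-arm switches or significant shifts (Abbasi-Yadkori, György and Lazić 2023; Suk and Kpotufe 2022), and adaptation has been extended to oblivious adversaries (Zhang 2026).

Other work uses structure in the changes. Mukherjee and Maillard (2019) assume that all arms change together, and Seznec et al. (2020) assume that means never increase. Both assumptions prevent a neglected arm from becoming the best unnoticed, which is the main difficulty here. Nourani-Koliji et al. (2023) restart groups of arms. Levy, Touitou and Rosenberg (2026) count changes separately for classes of arms, and give a lower bound with two changes per class.

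These results do not settle the case that $K$ parallel detectors are most naturally built for, in which each arm has one change point. There can then be order $K$ breakpoints, best-arm switches and significant shifts, and the bounds in these quantities give $\tilde O(K\sqrt T)$. We show that the true cost is almost that of a stationary problem. Our contributions are the following.

1. We introduce the number of waves $B$, which is defined for every environment and can be as small as $\gamma_T/K$. Given $B$, the policy Gate-UCB has regret $O(\sqrt{KBT\log T})$.
2. The policy Peak-UCB needs no prior knowledge and has regret $\tilde O(\sqrt{(C+K(P+1))T})$. Thus the number of arms multiplies only the number of rise-and-fall reversals. The same policy attains $\tilde O(\sqrt{KBT})$ and the optimal rates in $\gamma_T$ and $V_T$, up to logarithms.
3. We prove corresponding lower bounds. We also show that restarting all arms at every breakpoint costs $\Omega(K\sqrt T)$ on one wave, even with a perfect detector.

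Section 2 states the problem, Section 3 describes the detector, and Section 4 gives the policies. The guarantees are in Section 5 and their proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Basic Setting

Let $2\le K\le T$. The rewards $X_t(i)\in[0,1]$ are independent, and their means $\mu_t(i)$ are fixed in advance. A policy $\pi$ knows $K$ and $T$, plays $I_t$ in round $t$, and observes $X_t(I_t)$. With $\mu_t^*=\max_i\mu_t(i)$, its regret is
$$R_\pi(T)=\mathbb E\sum_{t=1}^T\big(\mu_t^*-\mu_t(I_t)\big).$$
Implicit constants are absolute unless stated otherwise, and a tilde hides powers of $\log T$.

### 2.2 Asynchronous Environments

A *change* is a pair $(t,i)$ with $\mu_{t+1}(i)\ne\mu_t(i)$. We use three counts.

- $C$ is the number of changes.
- $B$ is the least number of intervals $[t_0,t_1],\dots,[t_{B-1},t_B]$, with $1=t_0<\dots<t_B=T$, on each of which every arm changes at most once. These intervals are the *waves*.
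- $P$ is the largest number of disjoint *peaks*. A peak is an interval containing rounds $t<t'<t''$ with $\mu_{t'}(i)>\max\{\mu_t(i),\mu_{t''}(i)\}$ for some arm $i$.

An interval in which an arm changes twice must contain one of $t_1,\dots,t_{B-1}$. Together with the definitions, this gives
$$\gamma_T\le C\le KB,\qquad P+1\le B\le\max\{1,\gamma_T\}.\tag{1}$$

For example, in the *staircase*, arm $i$ has mean $0$ through round $(i-1)T/K$ and mean $i/K$ afterwards. The best arm switches $K-1$ times, yet $B=1$ and $P=0$.

## 3 A Change-Detection Framework with Local Restarts

Time is divided into *frames* of equal length. Each arm has one or two *streams* of samples, and a stream receives at most one reward per frame. An *epoch* of an arm is the period between two resets of its detector. A *window* $W$ is a run of consecutive samples of one stream within the current epoch, and $\bar Y_W$ is its average. Put
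$$L=3\log T,\qquad \rho_W=\sqrt{L/|W|},\qquad n(x)=\lceil 64L/x^2\rceil .$$
Note that $n(x)\le72L/x^2$ for $0<x\le3$. The detector of an arm maintains
$$\ell=\max\{0,\max_W(\bar Y_W-2\rho_W)\},\quad u=\min\{1,\min_W(\bar Y_W+2\rho_W)\},\quad Z=\min\{2,\min_W(\bar Y_W+6\rho_W)\}.$$

These values are updated at the end of each frame. If $\ell>u$, the arm raises an *alarm* and its detector alone is reset. A *global restart* resets all detectors and begins a new *episode*. Comparing confidence intervals is a standard test (Mukherjee and Maillard 2019), and minimizing an index over windows follows Seznec et al. (2020).

Subscripts $s$ and $\sigma$ refer to frames and denote values at the first round of the frame. We have $0\le\ell_s\le u_s\le Z_s\le2$. Within an epoch, $\ell_s$ is nondecreasing, while $u_s$ and $Z_s$ are nonincreasing. The *leader* $i_s$ maximizes $Z_s(i)$, and $\Lambda_s=Z_s(i_s)$.

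Playing the leader is adequate unless some arm has risen above $\Lambda_s$ unseen. Suppose we spend regret $\alpha$ per round on monitoring. Heuristically, a jump of size $d$ is then found in $K/(\alpha d)$ rounds. If it improves the best mean by $\delta$, it costs $(K/\alpha)(\delta/d)$. The usual analysis bounds $\delta/d$ by one. Within a wave, however, an arm that has risen stays high, so later arms must jump further to overtake it. The ratios $\delta/d$ then form a harmonic sum of order $\log T$.

## 4 Application of the Framework

### 4.1 Gate-UCB policy

Frames have two rounds. Each arm has a *leader stream* and a *test stream*. Both enter $\ell$ and $u$, but **only the leader stream enters $Z$**. An arm is *marked* if it has raised an alarm in the current episode. Define
$$v_s=\max\Big\{\max_{i\text{ unmarked}}Z_s(i),\ \max_{i\text{ marked}}\ell_s(i)\Big\}.$$

**Algorithm 1 (Gate-UCB).** Given $B$, set $\alpha=\sqrt{KBL/T}$ and $G(j)=0$ for all $j$. In frame $s$:

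1. Play $i_s$ and add the reward to its leader stream.
2. Let $j=1+(s\bmod K)$ and $x_s=(v_s+\ell_s(j))/2$.
   - If $G(j)>0$, *test* $j$: play it, add its reward $X$ to its test stream, and add $X-x_s$ to $G(j)$.
   - Otherwise *skip* $j$: play $i_s$ again, ignore the reward, and add $\alpha$ to $G(j)$.
3. Update the detectors. If a marked arm alarms, restart globally and remove all marks. Otherwise mark the arms that alarm.

The statistic $G$ is a version of the data-efficient CUSUM of Banerjee and Veeravalli (2013). It takes the place of the uniform exploration of Liu, Lee and Shroff.

### 4.2 Peak-UCB policy

Let $Q=\lceil\log_2T\rceil$. There are $N=\lfloor T/(Q+1)\rfloor$ frames. Each has one round for the leader and one for each *scale* $g\in\{2^{-1},\dots,2^{-Q}\}$. Each arm has one stream. A scale holds at most one open *probe*, which checks whether an arm exceeds the leader's index by $g$.

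**Algorithm 2 (Peak-UCB).** Set the episode number $r=1$, the floor $F=0$, and counters $S_g=K$. In frame $s$:

1. For each scale $g\ge\sqrt{Kr/T}$ with no open probe, compute
$$J(j)=\Lambda_s+g-u_s(j),\qquad H=\sum_j\frac1{J(j)},\qquad\theta=\min\Big\{\frac13,\sqrt{\frac{S_g}{LN}}\Big\}.$$
With probability $K\theta/H$, open a probe on a uniformly random arm $i$. Record $\lambda=\Lambda_s$, $J=J(i)$ and the weight $\omega=gH$.
2. Play $i_s$. In the round of each scale, play its probed arm, or $i_s$ if it has none. Add the first reward of each played arm to its stream, and update the detectors.
3. For each open probe, use the updated values as follows.
   - If $\max_j\ell(j)\ge\lambda+g/2$, the probe *succeeds*. Close it, add $\omega$ to $S_g$, and set $F=\max\{F,\lambda+g/4\}$.
   - Otherwise, if its arm $i$ has not alarmed since the opening, close it once it has lasted $n(J)$ frames.
   - Otherwise, close it if $u(i)<\lambda+g$.
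4. If $\max_jZ(j)<F$, close all open probes and add their weights to their counters. Restart globally, set $F=0$, and increase $r$ by one.

Since $g\le J(j)\le3$, the opening probability is at most one and $\omega\le K$. Both policies play arbitrarily in rounds left over after the last frame.

Random probes at several scales come from AdSwitch. Raising a rate as evidence accumulates appears there and in Zhang (2026). The new elements are the weight $\omega$, which counts a discovery only by its size relative to the gaps, and the floor, which permits a global restart only after a rise has been reversed.

## 5 Performance Analysis

We first bound the regret when the number of waves is known.

**Theorem 1** *(Gate-UCB).* On every environment with at most $B$ waves,
$$R_{\text{Gate-UCB}}(T)=O\big(\sqrt{KBT\log T}\big).$$

The next result needs no such knowledge, and it tolerates small fluctuations of the means.

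**Theorem 2** *(Peak-UCB).* Let $\epsilon\ge0$, and let $\nu_t(i)\in[0,1]$ be any array with $|\nu_t(i)-\mu_t(i)|\le\epsilon$ for all $t,i$. Then
$$R_{\text{Peak-UCB}}(T)=O\Big(\log^{5/2}T\,\Big[\sqrt{\big(C(\nu)+K(P(\nu)+1)\big)T}+\epsilon T\Big]\Big).$$

**Corollary 1.** Let $V_T=\sum_t\max_i|\mu_{t+1}(i)-\mu_t(i)|$ and $V^{\rm sum}_T=\sum_{t,i}|\mu_{t+1}(i)-\mu_t(i)|$. Up to a factor $O(\log^{5/2}T)$, the regret of Peak-UCB is at most each of
$$\sqrt{KBT},\qquad\sqrt{K(P+1)T}+(V_T^{\rm sum})^{1/3}T^{2/3},\qquad\sqrt{KT}+(KV_T)^{1/3}T^{2/3}.$$

We now turn to lower bounds.

**Theorem 3** *(Lower bounds).* For every policy, there are Bernoulli environments with the following properties.

(a) If $T\ge8KB$: at most $B$ waves, and regret
$$\Omega\Big(\sqrt{KBT\min\{K,\log(T/(KB))\}}\Big).$$

(b) If $p\ge0$ and $c\ge2p+1$ are integers with $T\ge16\max\{K(p+1),c^3/K^2\}$: $C\le c$, $P\le p$, and regret $\Omega(\sqrt{(c+K(p+1))T})$.

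(c) If $T\ge4K^2$: at most two changes per arm, and regret $\Omega(K\sqrt T)$.

Theorems 1 and 3(a) determine the minimax rate.

**Corollary 2.** Fix $\delta\in(0,1)$. If $K\ge\log T$ and $8KB\le T^{1-\delta}$, the minimax regret over environments with at most $B$ waves is $\Theta(\sqrt{KBT\log T})$, with constants depending only on $\delta$.

**Remark 1.** In this regime, allowing every arm one change multiplies the stationary minimax regret by $\Theta(\sqrt{\log T})$. Allowing a second change raises it to $\tilde\Theta(K\sqrt T)$ for $T\ge4K^2$, by Theorem 3(c) and Theorem 1 with $B=2K$.

**Proposition 1** *(Global restarts).* Let $K\ge4$ and $T\ge K^2$. Suppose a policy is told the breakpoints and discards all past observations at each of them. Its regret is $\Omega(K\sqrt T)$ on some environment with $B=1$.

**Table 1: Regret bounds and their values on the staircase with $T\gg K^4$.**

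| Policy | Needs | Bound | On the staircase |
|---|---|---|---|
| Exp3.S | $\gamma_T$ | $O(\sqrt{K\gamma_TT\log T})$ | $O(K\sqrt{T\log T})$ |
| AdSwitch | nothing | $O(\sqrt{K\gamma_TT\log T})$ | $O(K\sqrt{T\log T})$ |
| Suk and Kpotufe | nothing | $\tilde O(\sqrt{K\tilde\gamma T})$ for $\tilde\gamma$ significant shifts | $\tilde O(K\sqrt T)$ |
| Gate-UCB | $B$ | $O(\sqrt{KBT\log T})$ | $O(\sqrt{KT\log T})$ |
| Peak-UCB | nothing | $\tilde O(\sqrt{(C+K(P+1))T})$ | $\tilde O(\sqrt{KT})$ |

**Remark 2.** By (1), our bounds are never worse than $\sqrt{K(\gamma_T+1)T}$ by more than logarithmic factors. They are incomparable with bounds in significant shifts, which are smaller when many changes leave the best arm in place.

## 6 Conclusion

A wave of up to $K$ separate changes costs about as much as one breakpoint. Per-arm detection with local restarts, the design of Liu, Lee and Shroff, attains this rate once exploration is tied to the gaps and global restarts are made rare. Two logarithmic questions remain open. Our bound for unknown $B$ exceeds the bound for known $B$ by a factor $\log^2T$, and Corollary 2 does not cover $K<\log T$.

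## A Lemma List

Let $\mathcal E$ be the event that, in every stream, every run of $n$ consecutive samples has sum within $\sqrt{Ln}$ of the sum of its means.

**Lemma 1.** We have $\mathbb P(\mathcal E^c)\le4T^{-3}$. On $\mathcal E$, suppose all means in a window $W$ are within $\rho_W$ of $b$. Then $|\bar Y_W-b|\le2\rho_W$. If also $|W|=n(x)$, then $\bar Y_W-2\rho_W\ge b-x/2$.

*Proof.* Whether a reward enters a stream is decided before it is seen. The centered samples of a stream, padded with zeros, are therefore martingale differences with conditional range at most one. By the Azuma–Hoeffding inequality, a fixed range of sample indices fails with probability at most $2e^{-2L}=2T^{-6}$. There are at most $2KT^2\le2T^3$ ranges. The other claims follow from the triangle inequality and $\rho_W\le x/8$. ∎

Let $\nu$ be within $\epsilon$ of $\mu$. Cut each stream into *pieces* at the resets of its arm and at the changes of $\nu$ on that arm. For a sample, evaluate $\nu$ at its round and $\ell,Z$ at the start of its frame. Its *error* is
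$$e=\max\{Z,\nu\}-\min\{\ell,\nu\},$$
except in the test streams of Gate-UCB, where it is $(\nu-\ell)^+$.

**Lemma 2.** On $\mathcal E$, if there are at most $m$ pieces, the sum $\mathcal S$ of all errors is at most $2m+16\sqrt{LmT}+\epsilon T$.

*Proof.* The first sample of a piece has error at most $2$. For a later sample, let $W$ consist of its predecessors in the piece. Then $|\nu-\bar Y_W|\le\rho_W+\epsilon$ and $\ell\ge\bar Y_W-2\rho_W$. If the stream enters $Z$, also $Z\le\bar Y_W+6\rho_W$. In both cases the error is at most $8\rho_W+\epsilon$. Sum over each piece and apply the Cauchy–Schwarz inequality. ∎

## B Proof of Theorem 1

Assume $KBL\le T$, since otherwise the claim is trivial. Thus $\alpha\le1$. Take $\nu=\mu$ and $\epsilon=0$, and let $\mathcal F_s$ be the history before frame $s$.

By definition, $\max_i\ell_s(i)\le v_s\le\Lambda_s$. Within an episode, $v_s$ is the maximum of a nonincreasing sequence and a nondecreasing one. Hence
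$$v_{s_2}\le\max\{v_{s_1},v_{s_3}\}\quad\text{for } s_1\le s_2\le s_3\text{ in one episode.}\tag{2}$$

**Step 1: reduction to unseen rises.** On $\mathcal E$, an epoch that ends in an alarm contains a change of its arm, by Lemma 1. A completed episode therefore contains two changes of one arm, so there are at most $B$ episodes. This gives at most $2KB$ epochs and, counting both streams, at most $6KB$ pieces. By Lemma 2, $\mathbb E\mathcal S=O(\sqrt{KBLT})$.

Let $h_s=(\mu_s^*-\Lambda_s)^+$, and let $e_s$ be the error of the leader's sample. In a frame without a change, playing the leader costs at most $h_s+e_s$. Also $\Lambda_s-v_s\le Z_s(i_s)-\ell_s(i_s)\le e_s$. So a test of $j$ in round $t$ costs at most
$$h_s+e_s+v_s-\mu_t(j)=h_s+e_s+\big(\mu_t(j)-\ell_s(j)\big)+2\big(x_s-\mu_t(j)\big).$$
Each of the at most $KB$ frames with a change adds at most $1$ to these bounds.

Since $x_s\le3/2$, we always have $G(j)>-2$. Summing the increments of $G$ gives $\sum_{\rm tests}(x_s-X)\le\alpha T+2K$ on every path. The left side has the same expectation as $\sum_{\rm tests}(x_s-\mu_t(j))$. Therefore
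$$R(T)\le2\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_sh_s\Big]+O(\sqrt{KBLT}).\tag{3}$$

**Step 2: the time needed to find a rise.**

**Lemma 3.** Fix $y$. Let $\sigma$ be a stopping frame and $a$ an $\mathcal F_\sigma$-measurable arm with $\Lambda_\sigma<y\le b:=\mu_\sigma(a)$. Put $d=b-u_\sigma(a)\in(0,1]$. Let $D$ count the frames $s\ge\sigma$ with $\Lambda_s<y$ that begin before the mean of $a$ next changes. Then, for an absolute constant $c_0$,
$$\mathbb E[D\mathbf 1_{\mathcal E}\mid\mathcal F_\sigma]\le f(d):=c_0K\Big(\frac L{d^2}+\frac1{\alpha d}\Big).$$

*Proof.* Work on $\mathcal E$, and let $\sigma'$ be the last counted frame. The detector of $a$ is not reset between $\sigma$ and $\sigma'$, since otherwise $Z_{\sigma'}(a)\ge b$. So both frames lie in one episode. For $\sigma\le s\le\sigma'$, (2) gives $v_s<y\le b$, and $\ell_s(a)\le u_\sigma(a)=b-d$. Every test of $a$ in these frames thus has $x_s\le b-d/2$.

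In frames $\sigma,\dots,\sigma'-1$, arm $a$ is tested fewer than $n(d)$ times. Otherwise Lemma 1 would give $\ell(a)\ge b-d/2>u_\sigma(a)$, and an alarm.

Let $\Xi\ge0$ be the supremum of the partial sums of $\mu_t(a)-X_t(a)-d/2$ over all tests of $a$ from frame $\sigma$ on. By Hoeffding's lemma, the exponential of $4d$ times these sums is a supermartingale. Ville's inequality gives $\mathbb P(\Xi\ge z\mid\mathcal F_\sigma)\le e^{-4dz}$, so $\mathbb E[\Xi\mid\mathcal F_\sigma]\le1/(4d)$. This bound does not use $\mathcal E$.

Suppose $a$ is skipped $k\ge1$ times in frames $\sigma,\dots,\sigma'-1$. Just before the last skip,
$$0\ge G(a)>-2+(k-1)\alpha-\Xi.$$
Arm $a$ is tested or skipped once every $K$ frames. So on $\mathcal E$ we have $D\le K\big(n(d)+2+(2+\Xi)/\alpha\big)$, which proves the claim. ∎

**Step 3: the size of an unseen rise.**

**Lemma 4.** On $\mathcal E$, let $s\le\sigma$, $\Lambda_\sigma<y\le b=\mu_\sigma(a)$ and $d=b-u_\sigma(a)$.

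(a) If the mean of $a$ is constant from $s$ to $\sigma$, then $d\ge|y-v_s|/3$.

(b) If it changes at most once from $s$ to $\sigma$, and $p\ge\max\{v_s,\mu_s(a)\}$, then $d\ge(y-p)/3$.

*Proof.* Since $Z_\sigma(a)<y\le1$, some window of $n$ leader samples has $\sum(Y-y)<-6\sqrt{Ln}$. Delete its samples of mean $b$ taken from frame $s$ on. They form a suffix and contribute at least $-\sqrt{Ln}$. What remains is a nonempty window $W$ with
$$\delta:=y-\bar Y_W>5\rho_W,\qquad d\ge\delta-2\rho_W\ge3\delta/5.$$

For (b), suppose $W$ has $n_1$ samples before frame $s$ and $n_2$ later ones. The former have sum at most $n_1\ell_s(a)+2\sqrt{Ln_1}$, and $\ell_s(a)\le v_s\le p$. The latter have sum at most $n_2p+\sqrt{Ln_2}$. Hence $\bar Y_W\le p+3\rho_W$ and
$$y-p\le\delta+3\rho_W\le8\delta/5\le3d.$$

In (a) we have $n_2=0$, so the same argument gives $y-v_s\le3d$. It remains to treat $y<v_s$. Let $s_W<s$ be the frame of the last sample of $W$. The frames $s_W,s,\sigma$ lie in one episode and $v_\sigma<v_s$, so (2) gives $v_{s_W}\ge v_s$. Arm $a$ was the leader in frame $s_W$, so
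$$v_s\le Z_{s_W}(a)\le\bar Y_W+10\rho_W.$$
For $|W|=1$, the last inequality follows from $Z\le2$. For $|W|\ge2$, use $W$ without its last sample, whose index is at most $\bar Y_W+1/|W|+6\sqrt2\rho_W$. Thus $v_s-y\le10\rho_W-\delta\le\delta\le3d$. ∎

**Step 4: summing over one wave.** Every frame lies in exactly one wave. Fix a wave with $N_w$ frames, the first being $s_0$. Call a frame *$y$-missed* if $\Lambda_s<y\le\mu_s^*$. The sum of $h_s$ over the wave is the integral over $y\in(0,1]$ of the number of $y$-missed frames.

Let $s'$ be the first frame of the wave in which $h_s>0$ and some best arm $a'$ has no change left in the wave. Put $p=\mu^*_{s'}$. If there is no such frame, only the first case below occurs.

*Frames before $s'$.* In a $y$-missed frame, the best arm has yet to change, so it has kept its mean since $s_0$. Among the arms with $\mu_{s_0}(a)\ge y$, choose one that keeps this mean longest. This choice is deterministic, and the arm keeps its mean up to every $y$-missed frame before $s'$. At the first such frame, Lemma 4(a) gives $d\ge|y-v_{s_0}|/3$.

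*Frames from $s'$ on.* Let $\sigma$ be the first $y$-missed one. If $y\le p$, take $a=a'$, for which $d=p-u_\sigma(a)>p-y$. If $y>p$, take a best arm $a$ at $\sigma$. Its mean at $s'$ was at most $p$, so it has used its one change. Since $v_{s'}\le\Lambda_{s'}<p$, Lemma 4(b) gives $d\ge(y-p)/3$. In both situations $a$ keeps its mean until the wave ends.

Now apply Lemma 3, conditioning on $\mathcal F_{s_0}$ in the first case and on $\mathcal F_{s'}$ in the second. With $q=v_{s_0}$ or $q=p$, each case contributes at most
$$\int_0^1\min\{N_w,f(|y-q|/3)\}\,dy\le2\alpha N_w+2\int_\alpha^2f(x/3)\,dx=2\alpha N_w+O(KL/\alpha),$$
where we used $\log(2/\alpha)\le L$. Summing over waves bounds the expectation in (3) by $O(\alpha T+KBL/\alpha)=O(\sqrt{KBLT})$. ∎

## C Proof of Theorem 2

Here $C$ and $P$ refer to $\nu$. Put $M=C+K(P+1)+\epsilon^2T$. We show that $R(T)=O(L^{5/2}\sqrt{MT})$. This is trivial if $M>N$, so assume $M\le N$.

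For every arm,
$$\lambda\ge Z\quad\Longrightarrow\quad\lambda-\ell\le2(\lambda-u).\tag{4}$$
Indeed, if $W$ attains $Z$, then $\lambda-\ell\le\lambda-\bar Y_W+2\rho_W\le2(\lambda-\bar Y_W-2\rho_W)$. If $Z=2$, use $\ell\ge0$ and $u\le1$.

**Step 1: restarts.** Work on $\mathcal E$. By Lemma 1, an epoch that ends in an alarm contains a change of $\nu$ on its arm or more than $L/\epsilon^2$ samples. So there are at most $C+\epsilon^2T$ alarms.

Suppose episode $r$ ends with a global restart. Its final floor is $\lambda+g/4$ for a successful probe with $g\ge\sqrt{Kr/T}$. Let $j$ be the arm that caused the success. Then:

- $u(j)\le\lambda$ at the opening;
- $\ell(j)\ge\lambda+g/2$ at the success;
- $u(j)<\lambda+g/4$ at the end of the episode.

The intervals $[\ell,u]$ of one epoch are nested, so these events occur in three different epochs, in this order. Since $0\le\lambda$ and $\lambda+g/2\le1$, each bound is attained by a window. The episode therefore contains three successive rounds at which $\mu(j)$ is at most $\lambda$, at least $\lambda+g/2$, and less than $\lambda+g/4$.

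If $g>8\epsilon$, the episode is a peak of $\nu$. Otherwise $r\le64\epsilon^2T/K$. So there are at most $P+1+64\epsilon^2T/K$ episodes. It follows that $Kr\le64M$ throughout, and that there are $O(M)$ epochs and pieces. Lemma 2 gives $\mathbb E\mathcal S=O(\sqrt{LMT})$.

**Step 2: counters.** Fix a scale $g$ and an epoch of an arm $j$. Let $\xi$ be a point common to all intervals $[\ell_s(j),u_s(j)]$ of the epoch. Let $\lambda_0,\lambda_1,\dots$ be the values recorded by the successful probes of scale $g$ opened during it, on any arm.

Every frame starts with $\Lambda_s\ge F$, so $\lambda_{k+1}\ge\lambda_k+g/4$. Also $\lambda_0\ge\xi$. By (4), at the opening of probe $k$,
$$J(j)\ge g+(\lambda_k-\xi)/2\ge g(1+k/8).$$
The epoch thus contributes at most $\sum_{k<N}8/(8+k)=O(L)$ to the weights $\omega=\sum_jg/J(j)$ of successful probes. A global restart adds at most $K$ to $S_g$. Hence, on $\mathcal E$, at all times,
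$$S_g=O(LM),\qquad\theta=O(\sqrt{M/N}).\tag{5}$$

**Step 3: the cost of probes.** A frame of a probe is *early* if its arm has not alarmed between the opening and the start of that frame. Otherwise it is *late*. Let $\mathcal J$ be the sum of $J\,n(J)$ over all probes. It bounds the sum of $J$ over their early frames.

Given the past, a scale opens a probe on a specified arm with probability $\theta/H$, when eligible. So it adds at most $\sum_i(\theta/H)\,72L/J(i)=72L\theta$ to $\mathcal J$ per frame in expectation. By (5),
$$\mathbb E\mathcal J=O(QL\sqrt{MN}).\tag{6}$$

Let $h_s=(\max_i\nu_s(i)-\Lambda_s)^+$, and write $e_s(i)$ for the error of the sample of arm $i$. Consider a frame in which $\nu$ is constant, and measure regret by $\nu$. Playing the leader costs at most $h_s+e_s(i_s)$.

While a probe on arm $i$ is open, every $\ell_s(j)$ is below $\lambda+g/2$. Hence $\Lambda_s\le\lambda+g/2+e_s(i_s)$. In a late frame, $u_s(i)\ge\lambda+g$. In an early frame, $u_s(i)$ is at least the value of $\ell(i)$ at the opening, which is at least $\lambda-2(J-g)$ by (4). So the round of the probe costs at most
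$$h_s+\Lambda_s-u_s(i)+e_s(i)\le h_s+e_s(i_s)+e_s(i)+2J\,\mathbf 1\{\text{early}\}.$$
Adding the frames with a change, the leftover rounds and the approximation error gives
$$R(T)\le(Q+1)\Big(\mathbb E\sum_sh_s+2\,\mathbb E\mathcal S+C+1\Big)+2\,\mathbb E\mathcal J+2\epsilon T.\tag{7}$$

**Step 4: unseen rises.** Let $\kappa=9\sqrt{M/T}$. Frames with $h_s\le2\kappa$ contribute $O(\sqrt{MT})$ to $\sum_sh_s$. For any other frame, choose the scale with $g<h_s\le2g$. Then $g>\kappa\ge9\epsilon$, and on $\mathcal E$ also $g\ge\sqrt{Kr/T}$.

Cut the sequence of frames after every frame containing a round $t$ with $\nu_{t+1}\ne\nu_t$. This gives at most $C+1$ blocks. Let $d_s$ be the number of frames from $s$ to the end of its block, inclusive. On $\mathcal E$, the remaining frames fall into three classes.

*(i) $d_s\le2n(g)$.* Then $h_s\le24\sqrt{L/d_s}$. These frames contribute at most $48\sqrt{L(C+1)N}$.

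*(ii) Scale $g$ already has an open probe, on arm $i$.* In an early frame, $h_s\le2g\le2J$. In a late frame, $e_s(i)\ge u_s(i)-\ell_s(i)>g/2$, so $h_s\le4e_s(i)$. These frames contribute at most $2\mathcal J+4\mathcal S$.

*(iii) $d_s>2n(g)$, and scale $g$ is eligible to open a probe.* Fix a $\nu$-best arm $i$, with $b=\nu_s(i)>\Lambda_s+g$. Call a probe of scale $g$ opened on $i$ in such a frame *useful*.

We claim that, on $\mathcal E$, every useful probe adds its weight to $S_g$. This holds if a global restart closes it, so suppose none does. The array $\nu$ is constant for the next $2n(g)$ frames. Since $g\ge9\epsilon$, Lemma 1 applies with this $b$ to every window of at most $n(g)$ samples from those frames.

If arm $i$ had no alarm in the first $n(J)\le n(g)$ frames, we would get $\ell(i)\ge b-J/2>u_s(i)$, a contradiction. So it alarms by then, unless the probe has already succeeded. For the next $n(g)$ samples its new interval contains $b\ge\lambda+g$. There is thus no further alarm, and the probe is not dropped. After these samples, $\ell(i)\ge b-g/2\ge\lambda+g/2$. The probe succeeds, which proves the claim.

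Membership in class (iii) is determined by the past, and a useful probe opens with probability $\theta/H=\theta g/\omega$. For each scale, therefore,
$$\mathbb E\sum_{s\text{ in (iii) with scale }g}g=\mathbb E\sum_{\text{useful probes of scale }g}\frac\omega\theta.$$
The counter does not move while its probe is open. If its value is $S$, then $\omega\le K\le S$, and
$$\frac\omega\theta\le3\omega+\sqrt{LN}\,\frac\omega{\sqrt S}\le3\omega+3\sqrt{LN}\big(\sqrt{S+\omega}-\sqrt S\big).$$
On $\mathcal E$, the claim lets us bound the sum by telescoping over all increments of $S_g$. By (5) it is $O(LM+L\sqrt{MN})=O(L\sqrt{MN})$. Off $\mathcal E$, the sum over all scales is at most $TK(3+\sqrt{LT})$, which contributes $O(1)$ in expectation.

Together with (6), the three classes give
$$\mathbb E\sum_sh_s=O\big(QL\sqrt{MN}+\sqrt{LMT}\big).$$
Substitute this in (7), and use $N\le T/Q$ and $Q=O(L)$. ∎

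## D Proof of Corollary 1

The first bound follows from (1), with $\nu=\mu$.

For the others, set $\nu_1=\mu_1$. Let $\nu_t(i)=\mu_t(i)$ if $|\mu_t(i)-\nu_{t-1}(i)|>\epsilon$, and $\nu_t(i)=\nu_{t-1}(i)$ otherwise. Then $C(\nu)\le V_T^{\rm sum}/\epsilon\le KV_T/\epsilon$.

A peak of $\nu$ contains two consecutive updates of one arm, upward at a round $t$ and downward at a round $t'$. They satisfy $\mu_{t-1}(i)<\mu_t(i)$ and $\mu_{t'}(i)<\mu_t(i)-\epsilon$. Hence $P(\nu)\le\min\{P(\mu),V_T/\epsilon\}$. Apply Theorem 2 with $\epsilon=(V_T^{\rm sum}/T)^{1/3}$ and with $\epsilon=(KV_T/T)^{1/3}$. If the variation is zero, take $\nu=\mu$. ∎

## E Proof of Theorem 3

We build the environments in stages. The following lemma adapts the block argument of Garivier and Moulines (2011).

**Lemma 5.** Fix a policy and the means before a stage of $n$ rounds. Let a *default* mean vector have maximum $x+\Delta$ and $k\ge1$ *candidate* arms of mean $x$. Assume $\Delta\ge\sqrt{k/n}$ and $[x,x+2\Delta]\subseteq[1/4,3/4]$. Then one of the following Bernoulli continuations gives regret at least $\sqrt{kn}/100$ in the stage:

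- the default vector throughout;
- the default vector, except that one candidate has mean $x+2\Delta$ from some round until the end of the stage.

*Proof.* Suppose the default gives smaller regret. Let $w=\lfloor\sqrt{kn}/\Delta\rfloor$, so that $\sqrt{kn}/(2\Delta)\le w\le n$. The stage contains at least $n/(2w)$ disjoint blocks of length $w$. For some candidate and block, the expected number of plays under the default is at most
$$\frac{\sqrt{kn}}{100\Delta}\cdot\frac{2w}{kn}\le\min\Big\{\frac1{50\Delta^2},\frac w{50}\Big\}.$$
Raise this candidate at the start of this block. The Bernoulli divergence satisfies $\mathrm{kl}(x,x+2\Delta)\le64\Delta^2/3$. So the two laws of the history up to the end of the block have divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The raised arm is therefore played at most $0.52w$ times in the block in expectation, and the regret is at least $0.48\Delta w\ge0.24\sqrt{kn}$. ∎

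The regret in a stage does not depend on later means, so the lemma can be applied to successive stages. The means stay fixed after the last stage.

**(a)** Set
$$k=\lfloor K/2\rfloor,\quad q=\lceil B/2\rceil,\quad m=\min\Big\{k,\Big\lfloor\tfrac13\log_2\tfrac T{KB}\Big\rfloor\Big\},\quad n=\Big\lfloor\frac T{qm}\Big\rfloor.$$
Use $q$ cycles of $m$ stages, with $x=1/4$ and $\Delta_j=2^{j-m-2}$ in stage $j$. Each cycle starts from the default in which arm 1 has mean $x+\Delta_1$ and the others have mean $x$.

In stage $j$, take as candidates $k$ arms still at $x$. There are $K-j\ge k$ such arms. If the lemma selects the default and $j<m$, raise one candidate to $x+2\Delta_j$ at the start of the next stage. Either way, the next default has maximum $x+\Delta_{j+1}$. The lemma applies because $T/(qm)\ge K8^m/m\ge k4^{m+1}$, which gives $\Delta_1\ge\sqrt{k/n}$.

Each cycle is a wave, and so is each transition between cycles. There are thus at most $2q-1\le B$ waves. The regret is at least $qm\sqrt{kn}/100=\Omega(\sqrt{KBTm})$.

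**(b)** First use $p+1$ stages of length $\lfloor T/(p+1)\rfloor$, with $x=\Delta=1/4$ and $k=K-1$. Every stage has the same default: arm 1 at $1/2$ and the others at $1/4$. There are at most $2p+1$ changes and at most $p$ falls, so $P\le p$. The regret is $\Omega(\sqrt{K(p+1)T})$. This suffices if $c<K$.

If $c\ge K$, also consider the following rising version of the construction of Seznec et al. (2020). Use $m=\lfloor c/K\rfloor$ stages of length $\lfloor T/m\rfloor\ge16Km^2$, with $\Delta=1/(4m)$. The default in stage $j$ has arm 1 at $x_j+\Delta$ and the others at $x_j=1/4+2(j-1)\Delta$. All means are nondecreasing, so $P=0$, and $C\le Km\le c$. The regret is $\Omega(\sqrt{KmT})=\Omega(\sqrt{cT})$. Take the worse of the two environments.

**(c)** Use the first construction of (b) with $k=\lfloor K/2\rfloor$ stages of length $n=\lfloor T/k\rfloor\ge16k$. In each stage, take as candidates $k$ arms that have never been raised. Each arm changes at most twice, and the regret is at least $k\sqrt{kn}/100=\Omega(K\sqrt T)$. ∎

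## F Proof of Proposition 1

Let $k=\lfloor K/2\rfloor$, $n=\lfloor T/k\rfloor$ and $\Delta=\frac18\sqrt{k/n}$, and use Bernoulli rewards. One uniformly random arm among $1,\dots,k$ has mean $1/2+\Delta$, and the rest of these have mean $1/2$. The remaining arms start at $0$. For $1\le j<k$, arm $k+j$ moves to $1/4$ after round $jn$. Thus $B=1$.

The policy starts each of the $k$ segments with no observations. Compare a segment with the one in which arms $1,\dots,k$ all have mean $1/2$, and use $\mathrm{kl}(1/2,1/2+\Delta)\le16\Delta^2/3$. By Pinsker's and Jensen's inequalities, the expected number of plays of the best arm in the first $n$ rounds of the segment is at most
$$\frac nk+n\sqrt{\frac{8\Delta^2n}{3k}}\le\frac{3n}4.$$
The regret averaged over the choice of best arm is therefore at least $kn\Delta/4=\Omega(K\sqrt T)$. Some choice has regret at least this average. ∎
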